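# The Average-Case Complexity of Causal Discovery: Quadratic Without Hidden Variables, Superpolynomial With One

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery learns a graph by calling a d-separation oracle. Feigenbaum et al. showed that separating sets are exponentially rare in a random DAG with $n$ nodes and fixed density $p$, and that standard algorithms are therefore slow or imprecise. We determine what the best possible algorithm achieves in this model. If every node is observed, $\Theta(n^2)$ expected calls are necessary and sufficient for exact recovery of the equivalence class. If one random node is hidden, the optimal number of calls for recovering the skeleton is $n^{\Theta(\log n)}$. With $h\ge1$ hidden nodes it is $\exp(\Theta((1-p)^{-h}\log^2 n))$, which is doubly exponential in $h$, as long as $(1-p)^{-h}\le n^{1-\Omega(1)}$. The lower bounds hold for all adaptive randomized algorithms. We also show that fully observed causal discovery has polynomial smoothed complexity: after each edge of an arbitrary DAG is deleted independently with probability $\varepsilon$, an expected $O(n^6e^{2/\varepsilon})$ calls suffice. The exponential dependence on $1/\varepsilon$ is necessary.

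## 1 Introduction

A constraint-based method reconstructs a causal graph from conditional independence tests, idealized as calls to a d-separation oracle [17]. The worst case requires exponentially many calls. Feigenbaum et al. [6] asked what happens on a typical graph. They proved that in a random DAG of fixed density, a random conditioning set is exponentially unlikely to separate a given separable pair. They deduced that the PC Algorithm, a randomized SGS Algorithm, and all methods confined to small conditioning sets perform poorly on average, and they called for a more sophisticated search.

This leaves open whether the rarity of d-separation defeats every algorithm. We find that the answer depends on whether any variable is hidden.

1. **With hidden variables, every algorithm is slow.** Hide $h\ge1$ random nodes of a random DAG of density $p$. The optimal number of calls for learning which observed pairs are separable is $\exp(\Theta((1-p)^{-h}\log^2n))$ (Theorems 1 and 2). One hidden node forces $n^{\Omega(\log n)}$ calls. For any $\delta>0$, a suitable logarithmic number of hidden nodes forces $\exp(n^{1-\delta})$ calls.

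2. **Without hidden variables, every slightly perturbed graph is easy.** One deterministic algorithm, correct on all DAGs, makes $O(n^6e^{2/\varepsilon})$ expected calls whenever edges appear independently with probabilities at most $1-\varepsilon$ (Theorem 3). For random DAGs of density $p=p(n)$, exact recovery has polynomial expected cost if and only if $1-p=\Omega(1/\log n)$.

3. **Dense random graphs cost a constant number of calls per pair.** If all edge probabilities lie in $[\varepsilon,1-\varepsilon]$, the optimal expected number of calls is $\Theta(n^2)$ (Theorem 4). This covers the model of [6] at every fixed density.

Section 1.1 reviews earlier work and Section 2 sets up the model. Section 3 proves the lower bound for hidden variables. Section 4 presents the algorithms and their guarantees, and Section 5 concludes. **The proofs for Section 4 are in the appendix.**

### 1.1 Related Work

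Most guarantees for causal discovery are exponential in a graph parameter. Examples are the degree [5, 17], the in-degree [12], and the largest clique among the common children of two nonadjacent nodes [4]. All of these grow with $n$ in a dense random DAG. Shiragur, Zhang and Uhler [14] learn a coarsening of any DAG with $O(n^5)$ tests, and learn the DAG itself when its equivalence class is a singleton.

The closest result is that of Franquesa Monés, Zhang and Uhler [7]. They learn the equivalence class with $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Building on [21], they also prove a lower bound of $2^s-s-1$. In a random DAG of fixed density, $s$ is bounded in probability (see [9]), so [7] already shows that exponential cost can be avoided. However, the exponent in that guarantee is random. Since $s\ge j$ with probability at least $p^{\binom j2}$, the mean of $n^s$ is $n^{\Omega(\log n)}$. After random edge deletions from a disjoint union of small cliques, $s$ can be of order $\sqrt{\log n}$ with high probability. Thus that guarantee gives neither result 2 nor result 3.

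For hidden variables, Akbari et al. [1] prove worst-case lower bounds on specially constructed graphs. We know of no earlier superpolynomial lower bound for all algorithms on random DAGs of fixed density.

Our algorithms use familiar ideas. Prune is a form of the backward phase of GES [3]. It enumerates deletions by size as in [4], and is related to greedy permutation search [10, 15]. Its analysis is new. Peel and Jump remove nodes from the end of the causal order, as do [12] and [18]; the latter reports good empirical performance on dense random graphs. Smoothed analysis is due to Spielman and Teng [16].

## 2 Setup and Definitions

Let $V=[n]=\{1,\dots,n\}$. The random DAG $G$ contains each edge $i\to j$ with $i<j$ independently with probability $p_{ij}$. The model of [6], denoted $G(n,p)$, has all $p_{ij}=p$. A uniformly random set of $h$ nodes is *hidden*, and the remaining nodes form the *observed* set $O$. The observed nodes receive names by a uniformly random bijection. An algorithm refers to nodes only by name, so it does not know the causal order.

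We write $a\perp b\mid X$ if $X-\{a,b\}$ d-separates $a$ and $b$ in $G$. An *oracle call* asks whether this holds, for observed $a,b$ and $X\subseteq O$. The answer is *positive* if it does.

**Definition 1.** Two observed nodes are *separable* if some subset of $O$ d-separates them. The *skeleton* is the graph on $O$ joining the pairs that are not separable. For $h=0$, an algorithm is *exact* if on every DAG it returns a Markov equivalent DAG.

For $h>0$ this is the skeleton of the maximal ancestral graph [13].

We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{fam}(v)=\mathrm{pa}(v)\cup\{v\}$ for its *family*, and $\mathrm{An}(X)$ for $X$ together with its ancestors. A set $W$ is *ancestral* if $\mathrm{An}(W)=W$. Its *moral graph* $M(W)$ joins two nodes if both lie in the family of some node of $W$. An edge $z\to x$ is *covered* if $\mathrm{pa}(x)=\mathrm{fam}(z)$. We abbreviate $X\cup\{v\}$ and $X-\{v\}$ to $X+v$ and $X-v$.

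We use five standard facts.

**(F1)** [11] For $a,b\notin Z$, we have $a\perp b\mid Z$ iff $a$ and $b$ lie in different components of $M(\mathrm{An}(Z+a+b))-Z$. In particular, d-separation within an ancestral set $W$ is the same in $G$ and in $G[W]$.

**(F2)** [11, 19] Adjacent nodes are never d-separated. If $a\notin\mathrm{pa}(b)$, $\mathrm{pa}(b)\subseteq X$, and $X+a$ contains no proper descendant of $b$, then $a\perp b\mid X$. D-separation satisfies the contraction and weak union axioms.

**(F3)** [20, 3] Two DAGs are equivalent iff they have the same skeleton and v-structures. Reversing a covered edge preserves equivalence.

**(F4)** [19] An *I-map* is a DAG all of whose d-separations hold in $G$. For an order $\pi$, let $H_\pi$ contain $a\to y$ iff $a$ precedes $y$ and the other predecessors of $y$ do not separate them. Then $H_\pi$ is an I-map, and it is a subgraph of every I-map with topological order $\pi$. If $\pi$ is a topological order of a DAG equivalent to $G$, then $H_\pi$ is that DAG.

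**(F5)** [2, 8] Call an edge of a DAG $H$ *reversible* if it is reversed in some equivalent DAG. Each connected component $C$ of the reversible edges induces a chordal graph with only reversible edges, and all its nodes have the same set $\mathrm{pa}(C)$ of parents outside $C$. The equivalent DAGs are those that orient each component acyclically without v-structures. Hence $U_H(x):=\mathrm{fam}_H(x)\cap C$ is a clique for $x\in C$. For every clique $K\subseteq C$ and $y\in K$, an equivalent DAG with $\mathrm{fam}(y)=K\cup\mathrm{pa}(C)$ can be found in polynomial time.

## 3 Bounds on the Probability of Finding D-Separation

We begin with the idea. In a dense graph, the children of a hidden node stay connected to nearly all earlier nodes, whatever we condition on. A long run of consecutive such children acts as a wall. To find a separation between two walls, an algorithm must include many nodes of the first wall in its conditioning set and exclude many nodes of the second. Until it succeeds, it learns nothing about which nodes these are.

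### 3.1 Preliminaries

Throughout this section $p,\delta\in(0,1)$ are fixed, $n$ is large, $G\sim G(n,p)$, and $h=h(n)\ge1$ satisfies
$$\rho:=(1-p)^h\ge n^{\delta-1}.$$
Put
$$r=\lceil\ln^2n\rceil,\qquad k=\left\lceil\frac{\delta p\ln n}{8\rho}\right\rceil .$$
Then $h=O(\log n)$, $k=\Omega(\log n)$ and $k=O(n^{1-\delta}\log n)$. Let $\ell$ be the largest hidden node, and set $\lambda=n-\ell$ and $g=\lfloor\lambda/\ln n\rfloor$.

**Definition 2.** An observed node is *confounded* if it has a hidden parent, and *clean* otherwise. A *wall* is an interval of $2k$ confounded nodes. Let $(s_1-k,s_1+k]$ be the first wall inside $(\ell+g,\ell+2g]$, and $(s_2-k,s_2+k]$ the first wall inside $(n-g,n]$, if they exist. Put
$$I=(s_1,s_2+k],\qquad m=|I|.$$
For $b\in I$, let $P_b$ be the set of confounded parents of $b$ in $I$.

Note that $m\ge\lambda-3g=(1-o(1))\lambda$.

**Lemma 1.** With probability $1-o(1)$, we have $\lambda\ge n/\ln^2n$, both walls exist, and the following hold.

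- **(G1)** Whenever $t>\max(u,u',\ell)+r$, some parent of $t$ is a child of both $u$ and $u'$. Here $u=u'$ is allowed.
- **(G2)** For $i=1,2$, all $u\le s_i-k$ and all $t>s_i$, there is a confounded $c$ with $u\to c\to t$.
- **(G3)** For $b\in I$, we have $|P_b|\ge p^2k/2$ if $b>s_1+k$, and $|P_b|\ge p^2m/5$ if $b>s_1+m/2$.
- **(G4)** Some clean node of $I$ is not a child of $\ell+1$.

*Proof.* The probability that $\lambda<n/\ln^2n$ is $O(h/\ln^2n)=o(1)$. Fix a hidden set for which this does not happen. The nodes after $\ell$ are clean independently, each with probability $\rho$. Since $1-\rho\ge p$, an interval of $2k$ such nodes is a wall with probability
$$(1-\rho)^{2k}\ge e^{-2k\rho/p}\ge e^{-2/p}n^{-\delta/4}.$$
An interval of length $g$ contains $n^{\delta-o(1)}$ or more disjoint candidates. So both walls exist with probability $1-o(1)$.

Property (G1) fails with probability at most $n^3(1-p^3)^r=o(1)$.

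Taking $u'=\ell$ in (G1) gives (G2), except for pairs with $u>\ell$ and $t-u\le r$. There are at most $r^2$ such pairs per wall. Condition on the edges leaving hidden nodes, which determine the walls. The candidates $c\in(s_i-k,s_i]$ show that each remaining pair fails with probability at most $(1-p^2)^k$, and $2r^2(1-p^2)^k=o(1)$.

For (G3), apply the Chernoff bound to all $s\ge\ell$ and $b>s+r$. Except with probability $n^2e^{-p^2r/8}$, at least $p^2(b-s-1)/2$ nodes $c\in(s,b)$ satisfy $\ell\to c\to b$, for all such $s$ and $b$. Taking $s=s_1$ settles every $b>s_1+r$. At most $r$ nodes $b>s_1+k$ remain. Given the walls, each has $\mathrm{Bin}(k,p)$ parents in $(s_1,s_1+k]$, so it fails with probability at most $e^{-pk/8}$. Again $re^{-pk/8}=o(1)$.

Finally, each node of $(\ell+2g,n-g]\subseteq I$ witnesses (G4) independently with probability $\rho(1-p)$, and $\lambda\rho\to\infty$. ∎

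Call the instance *good* if the conclusions of Lemma 1 hold. For a call $a\perp b\mid Z$ with $a,b\notin Z$, write
$$X=Z+a+b,\qquad t=\max X,\qquad A=\mathrm{An}(X).$$

**Lemma 2.** Suppose the instance is good and $t>s_1$. Then all hidden nodes lie in one component of $M(A)-Z$, which we call the *hub*. A node $u\in A-Z$ lies in the hub in each of these cases:

- $u$ is confounded;
- $u<t-r$;
- $u\le s_i+k$ and $t>s_i$, for some $i\in\{1,2\}$.

*Proof.* Since $t>\ell+r$, (G1) gives any two hidden nodes, equal or not, a common child in $A$. So the hidden nodes lie in $A$ and form a clique of $M(A)$. None of them is in $Z$.

A node of $A$ that is confounded, or has a confounded child in $A$, is adjacent in $M(A)$ to a hidden node. This settles the first case. In the second case, (G1) with $u'=\ell$ provides such a child. In the third, either $u$ belongs to the wall or (G2) provides such a child. ∎

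### 3.2 Bounds

We will show that the oracle's answers can be predicted without knowing the order within $I$. Let $\Gamma$ consist of:

- the hidden set and the numbers $s_1,s_2$;
- the name of each observed node outside $I$;
- the parent set of each node outside $I$, with parents in $I$ recorded only by name.

Let $G_0$ be the subgraph induced on $[\max I]$, and let $\sigma$ be the assignment of the remaining names to $I$. The edges from $I$ to later nodes are i.i.d., and are independent of the walls and of all other edges. Their named version therefore has the same law for every $\sigma$. Consequently,
$$\text{given }\Gamma\text{ and }G_0,\text{ the bijection }\sigma\text{ is uniform.}\tag{1}$$

**Definition 3.** The *default answer* to a call is defined as follows.

- If $t\le s_1$, it is the true answer.
- If $t\in I$, it is negative.
- If $t>\max I$, contract all nodes of $M(A)-Z$ in $[\max I]$ to one vertex. The answer is positive iff the images of $a$ and $b$ lie in different components.

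The default answer is a function of the call and $\Gamma$. Indeed, $\Gamma$ determines which case applies, and in the first case it determines $G[A]$. In the third case it determines $A'=A-[\max I]$. Every edge of $M(A)$ at a node of $A'$ comes from the family of a node of $A'$, so $\Gamma$ also determines the contracted graph.

**Definition 4.** For $s_1+k<v\le s_2$, let $J_v=\{u\in I:u>\min(s_2,v+r)\}$. A call is *lucky* if $P_v\subseteq X$ and $J_v\cap X=\emptyset$ for some such $v$.

**Lemma 3.** On a good instance, every call that is not lucky receives its default answer.

*Proof.* The case $t\le s_1$ is immediate. If $t>\max I$, Lemma 2 puts all the contracted nodes in the hub, so the contraction does not change connectivity.

Suppose $t\in I$ and the true answer is positive. By (F1), one endpoint, say $b$, is outside the hub. Lemma 2 then gives $b>s_1+k$, $t\le s_2$ and $t\le b+r$. Hence $X\cap J_b=\emptyset$. A confounded parent of $b$ outside $Z$ would join $b$ to the hub, so $P_b\subseteq Z$. Thus the call is lucky. ∎

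**Lemma 4.** Fix $\Gamma$ and $G_0$ such that $\lambda\ge n/\ln^2n$ and (G3) holds. Any fixed call, specified by names, is lucky with probability at most
$$\eta=\exp\left(-\frac{\delta^2p^3\ln^2n}{40\rho}\right).$$

*Proof.* By (1), $X\cap I$ is a uniformly random subset of $I$ of a fixed size. Fix $v$. The sets $P_v$ and $J_v$ are disjoint. Given its size, $X\cap(P_v\cup J_v)$ is uniform, so it equals $P_v$ with probability at most
$$\binom{|P_v|+|J_v|}{|P_v|}^{-1}.$$

Both sets have at least $j=\lceil p^2k/2\rceil$ elements, by (G3) and $|J_v|\ge k$. One of them has at least $m'=\lceil p^2m/5\rceil$ elements. For $v>s_1+m/2$ this is $P_v$, and otherwise $|J_v|\ge m/2-r$. Since $m'/j\ge n^{\delta-o(1)}$, the binomial coefficient is at least
$$\binom{m'+j}{j}\ge(m'/j)^j\ge n^{\delta p^2k/4}\ge\exp\left(\frac{\delta^2p^3\ln^2n}{32\rho}\right).$$
A union bound over at most $n$ values of $v$ finishes the proof. ∎

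**Theorem 1.** Consider any adaptive randomized algorithm that makes at most
$$Q=\exp\left(\frac{\delta^2p^3}{50}\,(1-p)^{-h}\ln^2n\right)$$
oracle calls. With probability $1-o(1)$, both of the following hold.

(i) It finds no separating set for any pair whose larger node is in $I$. This interval contains a $1-o(1)$ fraction of the nodes after the last hidden node.

(ii) It does not output the skeleton.

*Proof.* Fix the algorithm's random bits. Define the *default run* by giving it default answers, for at most $Q$ calls. The calls and output of this run depend only on $\Gamma$. On a good instance, Lemma 3 shows that the real run equals the default run unless some call of the default run is lucky. By Lemmas 1 and 4, the runs coincide except with probability $o(1)+Q\eta=o(1)$.

Every call with $\max(a,b)\in I$ has a negative default answer. This proves (i).

For (ii), let $S$ be the set of clean nodes of $I$ that are not children of $\ell+1$. It is determined by $\Gamma$ and $G_0$. On a good instance, $S$ is exactly the set of nodes of $I$ separable from $\ell+1$. Indeed, a node of $S$ is separated from $\ell+1$ by its own parents, which are observed. A confounded node of $I$ shares the hub with $\ell+1$ in every call on that pair, by Lemma 2.

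A correct output therefore identifies $\sigma(S)$. The set $S$ is nonempty by (G4), and $S\ne I$ because $I$ meets the walls. By (1), the default run identifies $\sigma(S)$ with probability at most $\binom m{|S|}^{-1}\le1/m=o(1)$. ∎

The theorem also holds if calls may test d-separation between two sets of nodes. Such a call can be simulated by $n^2$ pairwise calls, and $n^2Q\eta=o(1)$.

## 4 Analysis of Three Algorithms

We first match Theorem 1, and then show that the difficulty disappears when nothing is hidden. The running time of each algorithm is within a polynomial factor of its number of calls.

### 4.1 The Algorithms Considered

Jump moves backward through the causal order and crosses walls by exhaustive search.

> **Algorithm 1: Jump($\beta$).** Set $W=O$ and repeat the following.
>
> 1. Ask $a\perp b\mid W-T$ for all $T\subseteq W$ with $|T|\le2\beta$ and all distinct $a,b\in W-T$.
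> 2. If $|W|\le2\beta$, stop.
> 3. Choose a smallest $T$ with $|T|\le\beta$ such that some pair in $W-T$ is separated by $W-T$ but not by $W$. If there is none, stop. Otherwise replace $W$ by $W-T$.
>
> Output the graph joining the pairs that were never separated.

Prune deletes edges from an I-map. It tries conditioning sets in order of how few nodes they omit from a current family.

> **Algorithm 2: Prune($\pi$).**
>
> 1. Compute $H=H_\pi$. For each node $x$, list the subsets of $U_H(x)-x$ by increasing size.
> 2. In round $j=1,2,\dots$, consider every $x$ whose list has a $j$th entry $T$, and put $F=\mathrm{fam}_H(x)-T$. For all $z\in U_H(x)-T-x$ and $a\in F-\{x,z\}$, ask
> $$a\perp z\mid F\qquad\text{and}\qquad a\perp x\mid F-z.$$
> 3. At the first positive answer, say $a\perp y\mid X$, use (F5) to find a DAG equivalent to $H$ with $\mathrm{fam}(y)=X$. Replace $\pi$ by a topological order of that DAG and return to step 1.
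> 4. If all lists are exhausted, output $H$.

Peel finds a good starting order for Prune, using on average $O(n)$ calls per node.

> **Algorithm 3: Peel.**
>
> 1. Set $W=V$. While $|W|>n^{1/6}$, and at most $n^3$ times in all, run the following *trial*.
>    - (a) Draw distinct $x,b\in W$ uniformly. End the trial unless $x\perp b\mid W$.
>    - (b) Compute $N=\{x\}\cup\{y\in W-x:x\not\perp y\mid W\}$. End the trial if $|W-N|<|W|/\ln n$.
>    - (c) Draw $a_1,\dots,a_{50}$ independently and uniformly from $W-N$. Ask $a_i\perp z\mid N$ for all $i$ and all $z\in N-x$. If every answer is negative, remove $x$ from $W$.
> 2. Run Prune on $W$ alone, from any order, for at most $n^2$ calls. Order $W$ topologically by its output, or arbitrarily if it does not finish. Append the removed nodes in reverse order of removal, obtaining $\pi$.
> 3. Output Prune($\pi$).

Neither Prune nor Peel needs to know the edge probabilities.

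### 4.2 Performance

**Theorem 2.** In the setting of Section 3, let $r_0=\lceil5\ln n/(p^3(1-p))\rceil$ and $\beta=\lceil10r_0/\rho\rceil$. Then Jump($\beta$) makes $\exp(O(\rho^{-1}\log^2n))$ calls and outputs the skeleton with probability $1-o(1)$.

Together with Theorem 1, this determines the order of the exponent.

**Corollary 1.** Fix $p,\delta\in(0,1)$, and let $h\ge1$ satisfy $(1-p)^{-h}\le n^{1-\delta}$. The least number of calls that recovers the skeleton of $G(n,p)$ with $h$ hidden nodes, with probability at least $1/2$, is
$$\exp\left(\Theta\left((1-p)^{-h}\log^2n\right)\right).$$
The implied constants depend only on $p$ and $\delta$.

From now on $h=0$. The next theorem covers any DAG whose edges are independently deleted with probability $\varepsilon$, by taking $p_{ij}\in\{0,1-\varepsilon\}$.

**Theorem 3.**

(i) Prune is exact. If all $p_{ij}\le1-\varepsilon$, then from any starting order it makes $O(n^6e^{2/\varepsilon})$ expected calls. The implied constant is absolute.

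(ii) Let $0<\varepsilon\le1/4$ and $s=\min(n,\lfloor1/(4\varepsilon)\rfloor)$. Every exact algorithm makes at least $e^{-s/4}(2^s-s-1)$ expected calls on $G(n,1-\varepsilon)$.

In particular, $G(n,p(n))$ admits exact recovery with polynomially many expected calls iff $1-p(n)=\Omega(1/\log n)$.

The last theorem covers $G(n,p)$ for fixed $p$. It also covers any DAG in which the presence of each forward edge is independently flipped with probability $\varepsilon$.

**Theorem 4.** Fix $\varepsilon>0$ and suppose all $p_{ij}\in[\varepsilon,1-\varepsilon]$.

(i) Peel is exact and makes $O(n^2)$ expected calls.

(ii) Every algorithm making at most $\varepsilon n^2/2$ calls outputs the skeleton with probability $o(1)$. Hence every exact algorithm makes $\Omega(n^2)$ expected calls.

## 5 Conclusion

In a fully observed random DAG of fixed density, separating sets are exponentially rare, yet the equivalence class can be recovered with a constant number of oracle calls per pair. Polynomial cost persists for arbitrary graphs under slight random deletion. One hidden variable makes the cost superpolynomial for every algorithm, and the exponent then grows geometrically with the number of hidden variables. The pessimistic conclusion of [6] therefore extends to all constraint-based methods in this model when a variable is hidden, and fails when none is.

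These results concern a perfect oracle. Our algorithms use conditioning sets of linear size, which [6] shows to be unavoidable, and we make no claim about sample complexity. Theorem 1 does not apply to methods that use information beyond conditional independence, such as rank constraints in linear models.

## References

[1] S. Akbari, E. Mokhtarian, A. Ghassami, N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*, 2021.

[2] S. Andersson, D. Madigan, M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.

[3] D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 2002.

[4] D. M. Chickering, C. Meek. Selective greedy equivalence search: finding optimal Bayesian networks using a polynomial number of score evaluations. *UAI*, 2015.

[5] T. Claassen, J. Mooij, T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 2013.

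[6] I. Feigenbaum, H. Wang, S. Heinecke, J. C. Niebles, W. Yao, C. Xiong, D. Arpit. On the unlikelihood of d-separation. arXiv:2303.05628, 2023.

[7] M. Franquesa Monés, J. Zhang, C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[8] A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.

[9] D. Katz, K. Shanmugam, C. Squires, C. Uhler. Size of interventional Markov equivalence classes in random DAG models. *AISTATS*, 2019.

[10] W.-Y. Lam, B. Andrews, J. Ramsey. Greedy relaxations of the sparsest permutation algorithm. *UAI*, 2022.

[11] S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[12] E. Mokhtarian, S. Akbari, A. Ghassami, N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.

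[13] T. Richardson, P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 2002.

[14] K. Shiragur, J. Zhang, C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024.

[15] L. Solus, Y. Wang, C. Uhler. Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 2021.

[16] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

[17] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[18] C. Squires, J. Amaniampong, C. Uhler. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.

[19] T. Verma, J. Pearl. Causal networks: semantics and expressiveness. *UAI*, 1988.

[20] T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[21] J. Zhang, K. Shiragur, C. Uhler. Membership testing in Markov equivalence classes via independence queries. *AISTATS*, 2024.

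## Appendix A: Proofs

### A.1 Proof of Theorem 2

There are at most $n$ iterations, each with at most $n^2(n+1)^{2\beta}$ calls. This gives the stated cost.

For correctness, renumber the observed nodes $1,\dots,n-h$ in their causal order. With probability $1-o(1)$ the following hold for observed nodes.

- **(J1)** Whenever $t>\max(a,b)+r_0$, some parent of $t$ is a child of both $a$ and $b$. Here $a=b$ is allowed.
- **(J2)** Every $b>r_0$ has a non-parent $a<b$.
- **(J3)** Every $\lceil r_0/\rho\rceil$ consecutive nodes include a clean node.

The failure probabilities are at most $n^3(1-p^3)^{r_0}$, $np^{r_0}$ and $ne^{-r_0}$. The last bound uses that, given the hidden set, observed nodes are clean independently with probability at least $\rho$.

Call $W\subseteq O$ *closed* if $\mathrm{An}(W)\cap O=W$. By (J1), a closed set contains $[\max W-r_0-1]$. Therefore
$$W\supseteq[\,|W|-r_0-1\,]\qquad\text{and}\qquad|W|\ge\max W-r_0.\tag{2}$$

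*Step 3 finds a set.* Let $W$ be closed with $w=|W|>2\beta$. By (J3) there is a clean $b\in(w-\beta,w-r_0-1]$, and by (J2) it has a non-parent $a<b$. By (2), $[b]\subseteq W$, and (F2) gives $a\perp b\mid[b]$. By (J1), $a$ and $b$ have a common child in $\mathrm{An}(W)$, so $a\not\perp b\mid W$. Thus $W-[b]$ is a candidate for $T$.

*The set $W$ stays closed.* Let $T$ be the chosen set and $a,b$ its pair. If some $u\in T$ were an ancestor of $W-T$, adding it back would not change $\mathrm{An}(W-T)$. Then (F1) would give $a\perp b\mid W-(T-u)$, contradicting the choice of $T$.

*Every separable pair is found.* Let $a<b$ be separable, and put $D=\mathrm{An}(\{a,b\})\cap O$. Then $a\perp b\mid D$. Otherwise $M(\mathrm{An}(\{a,b\}))$ would contain an $a$–$b$ path with hidden interior, which no observed set can cut.

Consider the last $W$ containing both $a$ and $b$. It contains $D$, so it suffices to show $|W-D|\le2\beta$. This is clear if $W$ is the final set. Otherwise the next set misses $a$ or $b$, so (2) gives $b\ge|W|-\beta-r_0$. Applying (2) to $D$ gives $|D|\ge b-r_0$. Hence $|W-D|\le\beta+2r_0\le2\beta$. ∎

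### A.2 Proof of Theorem 3

Let $d(v)=|\mathrm{pa}_G(v)|$, and list $\mathrm{fam}_G(v)$ as $v=w_1>w_2>\cdots$. Let $\tau(v)$ be the largest $i$ such that each of $w_1,\dots,w_i$ has all smaller members of this family as parents in $G$. Define
$$\kappa=\kappa(G)=\max_v\sum_{i=0}^{\tau(v)}\binom{d(v)}i.$$

**Lemma 5.** If $H=H_\pi$ is not equivalent to $G$, step 2 of Prune receives a positive answer within $\kappa$ rounds.

*Proof.* We transform $\pi$ into a topological order of $G$ by adjacent swaps, and follow the I-map that (F4) assigns to the current order.

Start with $W=V$. Let $z$ be the sink of $G[W]$ that comes last in the current order. Move $z$ rightward to the end of $W$, remove it from $W$, and repeat. The set $W$ is always ancestral and is a prefix of the current order. By (F2), every node outside $W$ has the same family in the current I-map as in $G$.

Consider one swap, from $(S,z,x,\dots)$ to $(S,x,z,\dots)$. All sinks of $G[W]$ lie in $S+z$, so
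$$\mathrm{An}(S+z)=\mathrm{An}(S+z+x)=W.$$
Let $D$ be the component of $z$ in $M(W)-S$, and let $B$ be the set of neighbors of $D$ in $S$. By (F1), the parents of $z$ before the swap are $B$, and $z\to x$ is an edge iff $x\in D$.

If $x\notin D$, both orders are topological for the old I-map. Applying (F4) in both directions shows that the swap leaves it unchanged.

Suppose $x\in D$. Since $z$ is a sink of $G[W]$, its neighbors in $M(W)$ form a clique, and at least one of them lies in $D$. So $D-z$ is connected, and its set of neighbors in $S+z$ is $B+z$. By (F1), the parents of $x$ are $B+z$, so $z\to x$ is covered. Reversing this edge gives an equivalent DAG $H'$. By (F4), the new I-map is a subgraph of $H'$. Call the swap *lossy* if it is a proper subgraph.

The process ends at $G$, so some swap is lossy. Consider the first one, and let $H^*$ be the I-map just before it. Then $H$, $H^*$ and $H'$ are equivalent. The current predecessors of $x$ are its $\pi$-predecessors in $W$. Therefore
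$$F:=\mathrm{fam}_{H^*}(x)=\mathrm{fam}_H(x)-T,\qquad\text{where }T:=\mathrm{fam}_H(x)-W.$$
The edges of $H$ from $T+z$ to $x$ are reversed in $H'$, so $T+z\subseteq U_H(x)-x$.

The swap affects only the parents of $x$ and $z$. It keeps these two nodes adjacent, since $x\not\perp z\mid S$. So some lost edge has the form $a\to y$, with $y\in\{x,z\}$ and $a\in F-\{x,z\}$. Applying (F2) to the new I-map gives $a\perp y\mid\mathrm{fam}_{H'}(y)$. Since $\mathrm{fam}_{H'}(z)=F$ and $\mathrm{fam}_{H'}(x)=F-z$, this is one of the calls that Prune makes for $(x,T)$.

It remains to locate $T$ in the list of $x$. If $T$ is empty, it comes first. Otherwise let $v$ be the last node of the clique $U_H(x)$ in the current order. Then $v\notin W$, so
$$\mathrm{fam}_G(v)=\mathrm{fam}_{H^*}(v)\supseteq U_H(x).$$
In particular $|U_H(x)-x|\le d(v)$.

Let $C$ be the component of $x$ in (F5). Since $\mathrm{pa}(C)\subseteq F\subseteq W$, every $w\in\mathrm{fam}_G(v)-W$ lies in the clique $U_{H^*}(v)$. Hence $\mathrm{fam}_G(w)=\mathrm{fam}_{H^*}(w)$ contains every member of $\mathrm{fam}_G(v)$ that currently precedes $w$. So the nodes of $\mathrm{fam}_G(v)-W$ are the largest members of that family, and each has all smaller members as parents. This gives $|T|\le\tau(v)$, and $T$ is among the first $\kappa$ entries. ∎

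**Lemma 6.** If $H$ is equivalent to $G$, step 2 receives no positive answer. It ends within $\kappa$ rounds and makes at most $n\sum_v\tau(v)2^{\tau(v)}$ calls.

*Proof.* By (F5), every tested pair is adjacent, so every answer is negative.

The members of $U_G(v)$ form a clique and have all other members of $\mathrm{fam}_G(v)$ as parents. Hence $|U_G(v)|\le\tau(v)$. A clique $K$ of reversible edges with largest node $v$ lies in $U_G(v)$. Taking $K=U_H(x)$ shows that the list of $x$ has $2^{|K|-1}\le\kappa$ entries.

Distinct pairs $(x,T)$ give distinct cliques $K=U_H(x)-T$, and each costs at most $2n|K|$ calls. At most $2^{\tau(v)-1}$ of these cliques have largest node $v$, and each has size at most $\tau(v)$. ∎

**Lemma 7.** Prune is exact and makes $O(n^5\kappa)$ calls.

*Proof.* Suppose step 3 uses $a\perp y\mid X$. The equivalent DAG it constructs is an I-map, so $X-y$ separates $y$ from its other predecessors in the new order. Contraction and weak union show that $a$ and $y$ are separated by the remaining predecessors of $y$. By (F4), the new $H_\pi$ has strictly fewer edges than $H$.

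There are therefore at most $\binom n2+1$ passes. By Lemmas 5 and 6, each makes $O(n^3\kappa)$ calls, and the algorithm stops exactly when $H$ is equivalent to $G$. ∎

**Lemma 8.** Suppose all $p_{ij}\le1-\varepsilon$, and let $\xi(v)=\sum_{i=2}^{\tau(v)}\binom{d(v)}i$. For all integers $i,j\ge1$,
$$\|\xi(v)\|_j\le e^{2j/\varepsilon}\qquad\text{and}\qquad\mathbb P(\tau(v)\ge i)\le(1-\varepsilon)^{\binom{i-1}2},$$
where $\|\cdot\|_j$ is the $L^j$ norm.

*Proof.* Condition on $\mathrm{pa}(v)$, and let $d$ be its size. This does not affect the edges among the parents. The event $\tau(v)\ge i$ requires $w_2,\dots,w_i$ to be pairwise adjacent, which gives the second bound.

For $2\le i\le d$, the same event requires
$$(d-1)+\dots+(d-i+1)\ge id/4$$
specified edges, so it has probability at most $e^{-\varepsilon id/4}$. By Minkowski's inequality, the conditional $L^j$ norm of $\xi(v)$ is at most
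$$\sum_i\binom die^{-\varepsilon id/(4j)}\le\exp\left(de^{-\varepsilon d/(4j)}\right)\le\exp\left(\frac{4j}{e\varepsilon}\right)\le e^{2j/\varepsilon}.\qquad∎$$

*Proof of Theorem 3.* We have $\kappa\le n+\max_v\xi(v)$, so $\mathbb E\kappa\le n+ne^{2/\varepsilon}$. Part (i) follows from Lemma 7.

For (ii), the first $s$ nodes form a clique with probability
$$(1-\varepsilon)^{\binom s2}\ge e^{-\varepsilon s^2}\ge e^{-s/4}.$$
By (F3), all edges of this clique are then reversible. Theorem 2 of [7] states that if the essential graph has an undirected clique of size $s$, then the answers to any fewer than $2^s-s-1$ tests are also consistent with a different equivalence class. An exact algorithm must therefore make at least that many calls on this event. ∎

### A.3 Proof of Theorem 4

For (ii), fix the names and the algorithm's random bits. With $Q$ calls there are at most $2^Q$ possible outputs. Each is the skeleton with probability at most $(1-\varepsilon)^{\binom n2}$. For $Q\le\varepsilon n^2/2$ the product is $o(1)$.

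For (i), Peel is exact because it ends by running Prune. It remains to bound the cost. Constants may depend on $\varepsilon$, and $n$ is large.

Put $r=\lceil\ln^2n\rceil$, and call $G$ *regular* if the following hold.

- **(R1)** Whenever $t>\max(a,b)+r$, some parent of $t$ is a child of both $a$ and $b$. Here $a=b$ is allowed.
- **(R2)** For distinct $x,z,a$ with $a>r$, some parent $w\notin\{x,z\}$ of $a$ is adjacent to $z$ and not to $x$.
- **(R3)** Every $t\ge n^{1/6}$ has at least $\varepsilon t/2$ non-parents in $[t-1]$.
- **(R4)** $\kappa\le2n$.

Each of (R1) and (R2) fails with probability at most $n^3(1-\varepsilon^3)^{r-2}$. By the Chernoff bound, (R3) fails with probability $e^{-\Omega(n^{1/6})}$. By Lemma 8 and Markov's inequality, (R4) fails with probability at most $n^{1-j}e^{2j^2/\varepsilon}$, for every $j$. So $G$ is regular with probability $1-n^{-\omega(1)}$.

**Lemma 9.** Let $G$ be regular and $W$ ancestral, with $m=|W|>n^{1/6}$. A trial removes a non-sink of $G[W]$ with probability at most $n^{-7}$. It removes $t=\max W$ with probability at least $\varepsilon/(6m)$.

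*Proof.* By (F1), $N$ is the closed neighborhood of $x$ in $M(W)$. By (R1), $[t-r-1]$ lies in $W$ and is a clique of $M(W)$. Its nodes have at most $r+1<m/\ln n$ non-neighbors. So any $x$ reaching step (c) satisfies $x\ge t-r$, and has at most $r$ proper descendants in $W$.

Suppose such an $x$ is not a sink, and let $z$ be its largest child in $W$. Then $\mathrm{fam}(z)\subseteq N\subseteq[z]$. By (F2), $a_i\perp z\mid N$ unless $a_i$ is a descendant of $x$. So $x$ is removed with probability at most $(r\ln n/m)^{50}\le n^{-7}$.

For $x=t$ we have $N=\mathrm{fam}(t)$, and (R3) gives
$$|W-N|\ge\varepsilon t/2-r\ge\varepsilon m/3\ge m/\ln n.$$
So the trial reaches step (c) with $x=t$ with probability at least $\varepsilon/(3m)$. With conditional probability at least $1/2$, all $a_i$ exceed $r$. In that case (R2) gives, for every $z\in N-t$ and every $i$, a path $z-w\to a_i$ with $w\notin N$. This path is unblocked, so all answers are negative and $t$ is removed. ∎

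Call the trials run with a given $W$ a *stage*. Say that a run *succeeds* if $G$ is regular and step 1 reaches $|W|\le n^{1/6}$ having removed only sinks. By Lemma 9, a stage with ancestral $W$ exceeds $n^2$ trials with probability at most $e^{-\varepsilon n/6}$. Thus, for every regular $G$, the run fails with probability at most
$$n^3\cdot n^{-7}+ne^{-\varepsilon n/6}=O(n^{-4}).$$

*Step 1 on successful runs.* Let $Y_t$ count the pairs $a<b\le t$ having no common child that is a parent of $t$. Let $R_t$ count the nodes $a\le t$ having no child that is a parent of $t$. Minkowski's inequality gives
$$\|Y_t\|_2\le\sum_{a<b\le t}(1-\varepsilon^3)^{(t-b-1)/2}=O(n),\qquad\|R_t\|_2\le\sum_{a\le t}(1-\varepsilon^2)^{(t-a-1)/2}=O(1).$$

Let $G$ be regular, and let $W$ be ancestral with size $m$ and maximum $t$. Then $M(W)$ has at most $Y_t$ non-edges. A trial passes step (a) with probability at most $Y_t/\binom m2$, and then makes at most $51m$ further calls. By Lemma 9 and Wald's identity, the stage has expected cost $O(m+Y_t)$.

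Such a set $W$ satisfies $t-R_t<m\le t$. So at most $R_t$ stages have an ancestral $W$ with maximum $t$. By the Cauchy–Schwarz inequality, the expected total cost of these stages is
$$O\left(\sum_t\mathbb E[R_t(n+Y_t)]\right)=O(n^2).$$

*Steps 2 and 3 on successful runs.* The final $W$ is ancestral, so $\kappa(G[W])\le\kappa(G)\le2n$. By (F1) and Lemma 7, step 2 finishes within $O(n^{5/6}\cdot n)<n^2$ calls and returns a DAG equivalent to $G[W]$.

Substituting that DAG for $G[W]$ preserves the skeleton and v-structures of $G$, and $\pi$ is a topological order of the result. So $H_\pi$ is equivalent to $G$. By Lemma 6, step 3 makes at most
$$\binom n2+n\sum_v\tau(v)2^{\tau(v)}$$
calls. By Lemma 8 this has expectation $O(n^2)$.

*Failed runs.* Every run makes $O(n^5\kappa)$ calls, and $\|\kappa\|_2=O(n)$ by Lemma 8. Failures on regular graphs contribute $O(n^{-4}\cdot n^6)=O(n^2)$ to the expectation. By the Cauchy–Schwarz inequality, irregular graphs contribute $O(n^6)\cdot n^{-\omega(1)}=o(1)$.

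The total expected cost is therefore $O(n^2)$. ∎
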